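# Sample Complexity of Distributionally Robust Average-Reward Reinforcement Learning Beyond Small Radii

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Wang and Si proved that distributionally robust (DR) average-reward reinforcement learning has sample complexity at most linear in the number of states and quadratic in the nominal mixing time $t$, provided the KL or $f_k$ uncertainty radius $\delta$ is very small. We determine how far the radius can be enlarged and what it costs to go further. Suppose that positive nominal transition probabilities are bounded below and that the adversary cannot delete a transition. On large state spaces, the minimax number of samples per state-action pair is then $te^{\Lambda t}\varepsilon^{-2}$, up to logarithms and factors subexponential in $\Lambda t$. The exponent $\Lambda$ is explicit: it is the largest reverse KL divergence in an uncertainty ball, and $\Lambda\sim\delta$ for small radii. In particular, a bound quadratic in $t$ survives up to $\delta\approx(\log t)/t$ and no further. At a constant radius, MDPs that mix in $O(\log|\mathbf S|)$ steps can require $\widetilde\Omega(|\mathbf S|^3|\mathbf A|\varepsilon^{-2})$ samples, even under adaptive sampling, and this cubic rate is optimal.

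## 1 Introduction

A policy trained in a simulator is usually deployed under somewhat different dynamics. Distributionally robust reinforcement learning (DR-RL) guards against the difference by optimizing the worst-case reward over a ball of kernels around the simulator. Under the average-reward criterion, the adversary also affects the time scale of the problem, because a perturbed kernel may mix much more slowly than the nominal one.

Chen, Wang and Si [1] gave finite-sample guarantees that involve only the nominal model. Let $t$ be its minorization time, which equals its mixing time up to constants, and let $\mathfrak p_\wedge$ be its smallest positive transition probability. They learn an $\varepsilon$-optimal robust policy from $\widetilde O(|\mathbf S||\mathbf A|t^2\mathfrak p_\wedge^{-1}\varepsilon^{-2})$ samples when

$$\delta\le \frac{\mathfrak p_\wedge}{\max\{8,4k\}\,m_\vee^2}.\tag{1.1}$$

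Here $m_\vee\le t$ is the number of steps in an optimal Doeblin condition, and $k=1$ denotes KL. They list (1.1) as a limitation, and an experiment that violates it still shows the rate $n^{-1/2}$ [1, Appendix H]. One might therefore expect a polynomial bound in $t$ whenever every kernel in the ball is ergodic.

We show that no such bound holds, and we find the exact exponential rate. Suppose $\mathfrak p_\wedge\ge\mathfrak p$, and let $\mathfrak q>0$ be the smallest value to which the adversary can reduce a probability $\mathfrak p$. The rate is

$$\Lambda=\mathfrak p\log\frac{\mathfrak p}{\mathfrak q}+(1-\mathfrak p)\log\frac{1-\mathfrak p}{1-\mathfrak q}.\tag{1.2}$$

We make three contributions. First, we construct MDPs that require $t\exp(\Lambda t-O((1+\Lambda t)^{2/3}))\varepsilon^{-2}$ samples per state-action pair. Second, we prove an upper bound with the same exponent, together with a ceiling of $\widetilde O(|\mathbf S|^2\mathfrak p^{-1}\varepsilon^{-2})$ samples per pair that holds for every $t$. For fixed $\delta$ and $t=\tau\log|\mathbf S|$, the minimax total number of samples is therefore

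$$|\mathbf S|^{1+\min\{\tau\Lambda,\,2\}+o(1)}.$$

Third, we prove that $t\le m_\vee^2/\mathfrak p_\wedge$ always holds. Condition (1.1) thus implies $\delta t\le1/8$, which explains why the exponential factor does not appear in [1].

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the results, Section 5 constructs the hard instances, and Section 6 lists what remains open. Proofs are in the appendices.

## 2 Literature Review

**Table 1.** Samples per state-action pair for policy learning, with logarithms omitted. Here $x=\Lambda t$, $H_\delta$ is the robust optimal bias span, and $\delta_c$ is the radius at which a transition can be deleted.

| Radius | Bound | Origin |
|---|---|---|
| $\delta=0$ | $\Theta(t\varepsilon^{-2})$ | [2] |
| Condition (1.1) | $O(t^2\mathfrak p^{-1}\varepsilon^{-2})$ | [1] |
| $\delta<\delta_c$ (KL) | $O(H_\delta^2\mathfrak p^{-2}\varepsilon^{-2})$ | [4] |
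| $\delta<\delta_c$, many states | $\Omega(te^{x-C(1+x)^{2/3}}\varepsilon^{-2})$ | Theorem 4.4 |
| $\delta<\delta_c$ | $O(te^{x+C\sqrt x}\varepsilon^{-2}+\mathfrak p^{-1})$ | Theorem 4.5 |

**Average-Reward RL and DR-RL:** The non-robust minimax rate is linear in the mixing time [2] and in the optimal bias span [3]. Lu, Chen and Si [4] extend [1] to weakly communicating models and larger radii. Their guarantee is stated in terms of the robust bias span, which they also bound explicitly. Yang, Chen and Chi [5] obtain span-based minimax rates for total variation balls. Wang, Deng, Bastian and Zou [6] give upper and lower bounds for discounted KL-robust MDPs. These results take the robust span or the horizon as a parameter. We ask what the nominal mixing time implies, and we know of no earlier lower bound that is superpolynomial in it while all feasible kernels remain ergodic.

**Perturbation of Markov Chains:** Entrywise relative errors of size $\eta$ change a stationary distribution by $O(|\mathbf S|\eta)$, whatever the mixing time [7, 8]. Our ceiling is an application of this fact. It also shows that a large robust span does not by itself imply a large sample complexity.

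**Sequential Detection:** The exponent (1.2) appears in Stein's lemma and in Lorden's trade-off between detection delay and time to a false alarm [10]. Our instances contain Page's CUSUM detector [9]. Our mixing bound adapts the change-of-measure argument used for lower bounds on detection delay [11].

## 3 Preliminaries

### 3.1 Markov Decision Processes and Uniform Ergodicity

An MDP has finite state and action sets $\mathbf S,\mathbf A$, known rewards $r(s,a)\in[0,1]$, and an unknown nominal kernel $P=(p_{s,a})$. Let $\Pi$ be the set of stationary deterministic policies, and let $P_\pi,r_\pi$ be the kernel and reward under $\pi\in\Pi$. We write $q[V]$ and $\mathrm{sd}_q(V)$ for the mean and standard deviation of $V$ under $q$, and $\mathrm{Span}(V)=\max V-\min V$.

A kernel $K$ is $(m,\theta)$-Doeblin if all rows of $K^m$ dominate a common measure of mass $\theta$. Its minorization time is the minimum of $m/\theta$ over such pairs, which is attained [1, Appendix A]. For an MDP, $t_{\mathrm{minorize}}$ is the maximum of this time over the kernels $P_\pi$. Likewise, $m_\vee$ is the maximum over $\pi$ of the least minimizing $m$.

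We also use $\bar d_K(j)=\max_{s,s'}\|K^j(s,\cdot)-K^j(s',\cdot)\|_{\mathrm{TV}}$. It is submultiplicative, and $\mathrm{Span}(K^jV)\le\bar d_K(j)\,\mathrm{Span}(V)$.

### 3.2 Distributionally Robust Discounted-Reward and Average-Reward MDPs

Let $f_1(u)=u\log u-u+1$, and for $k>1$ let $f_k(u)=(u^k-ku+k-1)/(k(k-1))$. In both cases $f_k''(u)=u^{k-2}$. For $q\ll\mu$, put $D_k(q\|\mu)=\mu[f_k(q/\mu)]$. Numerical arguments of $D_k$ stand for Bernoulli laws. Define

$$\mathcal P_{s,a}=\{q\ll p_{s,a}:D_k(q\|p_{s,a})\le\delta\},\qquad \mathcal P=\prod_{s,a}\mathcal P_{s,a},\qquad\Gamma_{s,a}(V)=\min_{q\in\mathcal P_{s,a}}q[V].$$

The robust average reward $g^\pi_{\mathcal P}(s)$ is the infimum, over sequences of kernels in $\mathcal P$, of the limit superior of the expected average reward. The robust discounted value $V^\pi_{\mathcal P}$ is the corresponding infimum of the discounted reward. Their maxima over $\Pi$ are $g^*_{\mathcal P}$ and $V^*_{\mathcal P}$.

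The discounted values solve the robust Bellman equations. For each $\pi$, some stationary $Q\in\mathcal P$ satisfies $V_Q^\pi=V_{\mathcal P}^\pi$ [12].

### 3.3 Minimax Sample Complexity

Fix $\mathfrak p\in(0,1/2]$ and $t\ge1$. Let $\mathcal M$ be the class of MDPs on $\mathbf S\times\mathbf A$ with $t_{\mathrm{minorize}}\le t$ and $\mathfrak p_\wedge\ge\mathfrak p$. A learner samples from the nominal kernel and returns $\widehat\pi\in\Pi$. It *succeeds* if $g^*_{\mathcal P}-g^{\widehat\pi}_{\mathcal P}\le\varepsilon$ at every state.

Let $n^*$ be the least $n$ such that some learner, given $n$ samples from every pair, succeeds with probability at least $0.9$ throughout $\mathcal M$. This is the sampling scheme of [1]. Let $N^*\le|\mathbf S||\mathbf A|n^*$ be the least total budget when queries may be chosen adaptively.

## 4 DR-AMDP: Sample Complexity Lower and Upper Bounds

**Definition 4.1.** Let $\delta_c=D_k(0\|\mathfrak p)$. For $0<\delta<\delta_c$, let $\mathfrak q\in(0,\mathfrak p)$ solve $D_k(\mathfrak q\|\mathfrak p)=\delta$, and put

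$$\Lambda=D_1(\mathfrak p\|\mathfrak q),\qquad x=\Lambda t.$$

For KL balls, $\delta_c=-\log(1-\mathfrak p)$.

**Assumption 1.** $0<\delta<\delta_c$, and $\mathfrak q\ge\kappa\mathfrak p$ for a fixed $\kappa\in(0,1)$.

This assumption is in force unless stated otherwise. Every $0<\delta<\delta_c$ satisfies it for some $\kappa$. Positive constants $c,C$ depend only on $k$ and $\kappa$, and may change between occurrences. Lemma A.1 shows that $\Lambda=\delta(1+O(\sqrt{\delta/\mathfrak p}))$.

We first relate (1.1) to the product $\delta t$.

**Proposition 4.2.** Every uniformly ergodic MDP satisfies $t_{\mathrm{minorize}}\le m_\vee^2/\mathfrak p_\wedge$. Hence (1.1) implies $\delta\,t_{\mathrm{minorize}}\le1/8$.

The next result extends the stability estimate [1, Proposition 4.2] to all radii below $\delta_c$.

**Proposition 4.3.** For every MDP in $\mathcal M$, every $Q\in\mathcal P$ and every $\pi\in\Pi$,

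$$\sum_{j\ge0}\bar d_{Q_\pi}(j)\le H:=4t\exp(x+C\sqrt x).$$

Both propositions are proved in Appendix B.

### 4.1 Lower Bound

**Theorem 4.4.** There are constants $c,C$, and a constant $\mathfrak p_0>0$ depending only on $k$, with the following property. Put

$$R=t\exp\big(x-C(1+x)^{2/3}\big),\qquad \ell=t(1+x)^2 .$$

If $\mathfrak p\le\mathfrak p_0$, $t\ge C/\mathfrak p$, $|\mathbf S|\ge C\ell$, $|\mathbf A|\ge2$ and $0<\varepsilon\le c$, then

$$n^*\ge \frac c{\varepsilon^{2}}\min\Big\{R,\ \frac{|\mathbf S|^2}{\mathfrak p\,\ell^2}\Big\}.$$

If in addition $\log|\mathbf S|\le R$, then

$$N^*\ge \frac{c|\mathbf S||\mathbf A|}{\ell\,\varepsilon^{2}}\min\Big\{R,\ \frac{|\mathbf S|^2}{\mathfrak p\,\ell^2}\Big\}.$$

The proof is in Appendix D. It also shows that the coefficient of $x$ in Proposition 4.3 cannot be reduced.

### 4.2 Upper Bound

We use Algorithm 1 of [1] with the discount factor $\gamma=1-\varepsilon/(8H)$. The algorithm forms the balls $\widehat{\mathcal P}_{s,a}$ of radius $\delta$ around the empirical rows. It returns the optimal robust value $\widehat V$ of this empirical model and a greedy policy $\widehat\pi$.

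**Theorem 4.5.** Let $\varepsilon,\beta\in(0,1)$ and $\iota=\log(2|\mathbf S||\mathbf A|/(\mathfrak p\varepsilon\beta))$. For every MDP in $\mathcal M$, if

$$n\ge C\iota\Big(\frac{\min\{H,\ |\mathbf S|^2/\mathfrak p\}}{\varepsilon^2}+\frac1{\mathfrak p}\Big),$$

then with probability at least $1-\beta$,

$$g^*_{\mathcal P}-g^{\widehat\pi}_{\mathcal P}\le\varepsilon\qquad\text{and}\qquad\|(1-\gamma)\widehat V-g^*_{\mathcal P}\|_\infty\le\varepsilon .$$

The proof is in Appendix C.

### 4.3 Consequences

**Corollary 4.6.** In (ii) and (iii), fix $\mathfrak p\le\mathfrak p_0$, $|\mathbf A|\ge2$ and a sufficiently small $\varepsilon$.

(i) If $\delta t\le1$, then $\widetilde O(t\varepsilon^{-2}+\mathfrak p^{-1})$ samples per pair suffice. This covers every uniformly ergodic MDP that satisfies (1.1).

(ii) Fix $a>0$. Let $\delta=a(\log t)/t$ and $|\mathbf S|=\lceil t^{2+a}\rceil$. Then $n^*=t^{1+a+o(1)}$ as $t\to\infty$.

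(iii) Fix $\delta\in(0,\delta_c)$ and $\tau>0$, and let $t=\tau\log|\mathbf S|$. Then $N^*=|\mathbf S|^{1+\min\{\tau\Lambda,2\}+o(1)}$ as $|\mathbf S|\to\infty$. Moreover, $N^*=\widetilde\Theta(|\mathbf S|^3|\mathbf A|\varepsilon^{-2})$ for all $t\ge(3/\Lambda)\log|\mathbf S|$.

*Proof.* In (i), we have $x\le C$ by Lemma A.1, so Theorem 4.5 applies with $H\le Ct$. For a nondeterministic MDP satisfying (1.1), take $t=t_{\mathrm{minorize}}$ and $\mathfrak p=\mathfrak p_\wedge$, and use Proposition 4.2. Assumption 1 holds with $\kappa=1/2$, because Taylor's formula gives $f_k(1/2)\ge1/\max\{8,4k\}$. A deterministic MDP is learned from one sample per pair.

In (ii), substitute $x=(a+o(1))\log t$ and $\ell=t^{1+o(1)}$ into the two theorems. In (iii), substitute $x=\tau\Lambda\log|\mathbf S|$ and $\ell=O(\log^3|\mathbf S|)$. The last claim also uses that $\mathcal M$ increases with $t$. ∎

By (ii), a bound of the form proved in [1] is attainable for $a<1$, and fails for every algorithm when $a>1$. On the instances in (iii), that bound is $\widetilde O(|\mathbf S||\mathbf A|\varepsilon^{-2})$ for radii up to a small multiple of $1/\log^2|\mathbf S|$. A polylogarithmic increase in the radius therefore raises the complexity from linear to cubic.

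**Remark 4.7.** The restriction $\delta<\delta_c$ is needed. Suppose $\delta=D_k(0\|y)$ with $\mathfrak p\le y<1-\mathfrak p$, and let $t\ge1/\mathfrak p$. Take a state of reward $0$ whose two actions exit to an absorbing state of reward $1$, with probabilities $y$ and $y+\eta$. Their robust average rewards from the first state are $0$ and $1$. Letting $\eta\downarrow0$ gives $N^*=\infty$.

**Sketched Proof of Theorems 4.4 and 4.5.** A typical nominal path of length $t$ retains about a fraction $e^{-\Lambda t}$ of its probability, or more, under any feasible kernel. This gives Proposition 4.3. A variance argument then bounds the sample size linearly in $H$.

For the lower bound, the MDP runs a statistical test on its own coin flips and resets when they look nominal. Under $P$ a reset comes within about $t$ steps, which forces fast mixing. The adversary can postpone it for about $R$ steps. In the meantime the agent steers a random walk on a ladder with $M\approx\sqrt{\mathfrak pR}$ levels. A relative bias $\varepsilon/M$ at each level changes the average reward by order $\varepsilon$, and detecting such a bias takes order $M^2/(\mathfrak p\varepsilon^2)$ samples.

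## 5 The Hard MDP Family

Throughout this section and Appendix D, the hypotheses of Theorem 4.4 hold. The instances combine a timer, a set of ladders and a hub.

**Timer.** A timer is a Markov chain on a finite set $\mathcal Z\ni0$ together with a terminal state, the *alarm*. Its positive transition probabilities are at least $\mathfrak p$. Its steps are called *ticks*.

**Lemma 5.1.** There are a number $\alpha\in[c(1+x)^{-1/3},1/20]$ and a timer with $|\mathcal Z|\le t(1+x)$ such that:

(a) Under the nominal law, from every state, the alarm is reached within $(1-5\alpha)t$ ticks with probability at least $1-\alpha$.

(b) There is a function $T$ with $T(\text{alarm})=0$, $0\le T\le T_0:=T(0)$ and $T(z)=1+\max_q q[T]$, where $q$ ranges over the ball around row $z$. Moreover,

$$\alpha T_0\ge t\max\{c,\ e^{x-C(1+x)^{2/3}}\}.$$

**Ladder probabilities.** Let $\Psi^-(u)$ and $\Psi^+(u)$ be the least and greatest $v$ with $D_k(v\|u)\le\delta$. Joint convexity of $D_k$ makes $\Psi^-$ convex, hence continuous on $(0,1)$. Keeping each success with probability $\theta$ is a data-processing map, so $\Psi^-(\theta u)\le\theta\Psi^-(u)$ for $\theta\le1$.

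We have $\delta_c\le C\mathfrak p$ with $C$ depending only on $k$. Since $uf_k(v/u)\le D_k(v\|u)$, we can fix $b=C_k\mathfrak p\ge2\mathfrak p$ such that $u/2\le\Psi^\pm(u)\le2u$ for all $u\in[b,1/2]$. Choose $\mathfrak p_0$ so that $b\le1/8$, and put $\rho=\Psi^+(b)\in[b,2b]$.

Given $\eta\in(0,1/2]$, continuity provides $u_+\in[b,4b]$ and $u_-\in[(1-\eta)u_+,u_+]$ with

$$\Psi^-(u_+)=\rho,\qquad\Psi^-(u_-)=(1-\eta)\rho .$$

Bounding KL by $\chi^2$ gives

$$D_1(u_-\|u_+)\le8b\eta^2.\tag{5.1}$$

**Definition 5.2 (Hard MDP Family).** Let $M$ be a positive multiple of $4$ and $W$ a power of $2$. Put $L=\lceil2/\alpha\rceil$ and $d=\lceil\log_2(t/\alpha)\rceil$. The set of *positions* is a complete binary tree with $W$ leaves, each of which is the top level of its own ladder $\{0,\dots,M\}$.

The *main states* are triples $(y,z,\varphi)$ of a position, a timer state and a phase $\varphi\in\{0,\dots,L+1\}$. The phase advances cyclically at each step, and one cycle of phases is a *round*.

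- **Tick phases, $\varphi<L$.** The timer ticks. If it reaches the alarm, the next state is the hub state $o_0$.
- **Up phase, $\varphi=L$.** States at a ladder level $i<M$ are *decision states*. Each decision state $s$ has one hidden good action $A_s$. The level rises by one with probability $u_+$ under $A_s$, and with probability $u_-$ under any other action.
- **Down phase, $\varphi=L+1$.** A ladder level $i>0$ falls by one with probability $b$. An internal tree node moves to a uniformly random child.

Coordinates not mentioned stay fixed, and actions matter only at decision states.

The *hub* has states $o_0,\dots,o_{d-1}$. From $o_i$, a fair coin leads to $o_{i+1}$ on heads and to $o_0$ on tails, where $o_d$ means $(\text{root},0,0)$. Any remaining states of $\mathbf S$ move to $o_0$.

**Rewards.** Let $K_\uparrow$ and $K_\downarrow$ be the position kernels of the up and down phases, with the rising and falling probabilities both replaced by $\rho$. Define $w=0$ on the tree, including its leaves, and on each ladder set

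$$w(i)-w(i+1)=\Delta_i:=\frac{(i+1)(M-i)}{4\rho M},\qquad0\le i<M.$$

Put $w_\varphi=(L-\varphi)w+\varphi K_\uparrow K_\downarrow w$ for $0\le\varphi\le L$, and $w_{L+1}=LK_\downarrow w$. The reward is $1/2$ except in tick phases, where

$$r(y,z,\varphi)=\frac12+(K_\uparrow K_\downarrow w-w)(y)\frac{T(z)}{T_0}-\frac{w_{\varphi+1}(y)}{T_0}.\tag{5.2}$$

The rewards do not depend on the hidden actions. With $J=\lceil400M^2/\rho\rceil$, the parameters will be chosen so that

$$L(\log_2W+J+1)\le T_0/4,\qquad M\eta\le10^{-4}.\tag{5.3}$$

## 6 Conclusion and Future Work

For a fixed lower bound on transition probabilities, nominal mixing controls robust learning through the product $\Lambda t$. The dependence on $t$ is linear up to radius $1/t$, polynomial at radius of order $(\log t)/t$, and superpolynomial at larger orders. At a fixed radius it is exponential, until the total cost becomes cubic in the number of states.

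Some gaps remain. The two bounds differ by a factor $e^{O((1+x)^{2/3})}$. In the ceiling and in the adaptive bound they also differ by powers of $\ell$. The lower bound concerns policy learning, and we have not proved its analogue for estimating $g^*_{\mathcal P}$. Finally, our discount factor depends on $t$ and $\mathfrak p$, whereas the average-reward algorithms of [1] need no prior knowledge.

# Appendices

## A Basic Properties of the Uncertainty Set

**Lemma A.1.** Let $\mu$ be a probability vector whose positive entries are at least $\mathfrak p$, and let $D_k(q\|\mu)\le\delta$. Then:

(a) $\mathfrak q/\mathfrak p\le q/\mu\le C$ on the support of $\mu$.

(b) Each of $\mu[(q/\mu-1)^2]$, $\mu[\log^2(q/\mu)]$ and $D_1(q\|\mu)$ is at most $C\delta$. Also $c\delta\le\Lambda\le C\delta$ and $|\Lambda/\delta-1|\le C\sqrt{\delta/\mathfrak p}$.

(c) $D_1(\mu\|q)\le\Lambda$.

*Proof.* (a) Let $u=q(y)/\mu(y)$. Map $y$ to a success with probability $\mathfrak p/\mu(y)$, and map every other outcome to a failure. Data processing gives $D_k(u\mathfrak p\|\mathfrak p)\le\delta$, so $u\mathfrak p\ge\mathfrak q$. Also $\mathfrak pf_k(u)\le\delta_c\le C\mathfrak p$, so $u\le C$.

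(b) Put $f_0(u)=u-1-\log u$, so that $D_1(\mu\|q)=\mu[f_0(q/\mu)]$. On $[\kappa,C]$, the functions $f_0$, $f_1$, $f_k$, $(u-1)^2$ and $\log^2u$ are within constant factors of one another. This gives the first claim, and hence $|q/\mu-1|\le C\sqrt{\delta/\mathfrak p}$. On the same interval, $|f_0-f_k|\le C|u-1|f_k$. Applying these comparisons to the Bernoulli pair $(\mathfrak q,\mathfrak p)$ gives the claims on $\Lambda$.

(c) We use a tangent argument of Markov–Krein type. Let $u_0=\mathfrak q/\mathfrak p$ and $u_1=(1-\mathfrak q)/(1-\mathfrak p)$. Define

$$F(u)=\int_{u_1}^u(u-v)\,v^{-2}(\lambda v^k-1)\,dv,$$

with $\lambda>0$ chosen so that $F(u_0)=0$. Then $F''$ changes sign once, from negative to positive, at some $u_*\in(u_0,u_1)$. Since $F(u_1)=F'(u_1)=0$, convexity gives $F\ge0$ on $[u_*,\infty)$. Concavity then gives $F\ge0$ on $[u_0,u_*]$.

Because $F''=\lambda f_k''-f_0''$, we can write $F=\lambda f_k-f_0+a_1(u-1)+a_0$. By (a), $\mu[F(q/\mu)]\ge0$, and so $D_1(\mu\|q)\le\lambda\delta+a_0$. The Bernoulli pair has likelihood ratios $u_0$ and $u_1$, where $F$ vanishes. Hence $\lambda\delta+a_0=\Lambda$. ∎

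## B Uniform Ergodicity of the Uncertainty Set

**Proof of Proposition 4.2.** Fix $\pi$ and let $K=P_\pi$. Take a minimizing pair $(m,\theta)$ with $m\le m_\vee$, and a minorizing measure $\nu$ of mass $\theta$. It suffices to show $\theta\ge\mathfrak p_\wedge/m$, so assume $\theta<\mathfrak p_\wedge$.

Run the chain $(X_j)$ from any state $s$. Given the path, let $E_1$ and $E_2$ be independent events with probabilities

$$\frac{\nu(X_m)}{K^m(X_0,X_m)}\qquad\text{and}\qquad\frac{\nu(X_{2m-1})}{K^m(X_{m-1},X_{2m-1})}.$$

Then $\mathbb P(E_1,X_{2m-1}=y)=\nu K^{m-1}(y)$ and $\mathbb P(E_2,X_{2m-1}=y)=\nu(y)$. Almost surely $K^m(X_{m-1},y)\ge\mathfrak p_\wedge K^{m-1}(X_m,y)$. Conditioning on the first $m$ steps therefore gives

$$\mathbb P(E_1\cap E_2,\ X_{2m-1}=y)\le\mathbb P(E_1)\,\nu(y)/\mathfrak p_\wedge=\theta\nu(y)/\mathfrak p_\wedge .$$

By inclusion–exclusion, $K^{2m-1}(s,\cdot)\ge\nu K^{m-1}+(1-\theta/\mathfrak p_\wedge)\nu$. The right side does not depend on $s$ and has mass $\theta(2-\theta/\mathfrak p_\wedge)$. Minimality of $m/\theta$ forces $2-\theta/\mathfrak p_\wedge\le(2m-1)/m$, as required. ∎

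**Proof of Proposition 4.3.** Let $P_\pi$ be $(m_0,\theta)$-Doeblin with $m_0/\theta\le t$. Put $j=\lfloor1/\theta\rfloor$ and $m=jm_0\le t$. Then

$$\bar d_{P_\pi}(m)\le(1-\theta)^j\le(j/(j+1))^j\le1/2.$$

Let $\mathcal L$ be the log-likelihood ratio of $P_\pi$ to $Q_\pi$ along $m$ steps from $s$. By Lemma A.1, under $P_\pi$ its increments have conditional mean at most $\Lambda$ and conditional variance at most $C\Lambda$. Chebyshev's inequality for its martingale part gives $\mathbb P_s(\mathcal L>B)\le1/8$, where $B=x+C\sqrt x$. Moreover,

$$Q_\pi^m(s,y)\ge e^{-B}\,\mathbb P_s(X_m=y,\ \mathcal L\le B).$$

Any two rows of $Q_\pi^m$ therefore overlap in mass at least $e^{-B}(1/2-2/8)$. Thus $\bar d_{Q_\pi}(m)\le1-e^{-B}/4$, and submultiplicativity gives $\sum_j\bar d_{Q_\pi}(j)\le4me^B$. ∎

## C Sample Complexity Analysis: Upper Bound

The following lemma is a one-sided form of the variance arguments in [3, 13].

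**Lemma C.1.** Let $K$ be a stochastic matrix, $r\in[0,1]^{\mathbf S}$ and $V=(I-\gamma K)^{-1}r$. Let $0\le U\le(1-\gamma)^{-1}$ have span at most $B$, and put $\sigma(s)=\mathrm{sd}_{K(s,\cdot)}(U)$. Suppose $0\le\zeta\le B^{-1/2}$, $0\le\xi\le1$ and

$$U\le r+\gamma KU+\zeta\sigma+\xi .$$

Then $(1-\gamma)(U-V)\le4\zeta\sqrt B+\xi$. If instead $U\ge r+\gamma KU-\zeta\sigma-\xi$, the same bound holds for $(1-\gamma)(V-U)$.

*Proof.* Fix $s$, and let $\nu=(1-\gamma)\sum_j\gamma^jK^j(s,\cdot)$ and $v=\sqrt{\nu[\sigma^2]}$. Iterating the hypothesis gives $(1-\gamma)(U-V)(s)\le\zeta v+\xi$. With $F=U-\min U$,

$$\sigma^2=KF^2-F^2+(F-KF)(F+KF)\le KF^2-F^2+2B(2+\zeta\sigma).$$

Since $\nu K-\nu=(1-\gamma)(\nu K-e_s^\top)$, we have $\nu[KF^2-F^2]\le(1-\gamma)\mathrm{Span}(U)^2\le B$. Hence $v^2\le5B+2\sqrt B\,v$, so $v\le4\sqrt B$. For the second claim, replace $U$ and $r$ by $(1-\gamma)^{-1}-U$ and $1-r$. ∎

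**Proof of Theorem 4.5.** Write $V^*=V^*_{\mathcal P}$.

**Step 1: reduction to discounted values.** By Proposition 4.3, $V=V^\pi_{\mathcal P}$ has span at most $H$ for every $\pi$. Its Bellman equation gives

$$r_\pi(s)+\Gamma_{s,\pi(s)}(V)-V(s)=(1-\gamma)\Gamma_{s,\pi(s)}(V)\in(1-\gamma)[\min V,\max V].$$

Telescope this against an arbitrary adversary, and then against the minimizing one. It follows that $g^\pi_{\mathcal P}$ lies in the same interval, so $\|g_{\mathcal P}^\pi-(1-\gamma)V_{\mathcal P}^\pi\|_\infty\le\varepsilon/8$. It therefore suffices to prove

$$(1-\gamma)\|\widehat V-V^*\|_\infty\le\varepsilon/4,\qquad(1-\gamma)(\widehat V-V_{\mathcal P}^{\widehat\pi})\le\varepsilon/4.\tag{C.1}$$

**Step 2: matching the two balls.** By Chernoff's bound, with probability at least $1-\beta/2$, every nominal row $p$ satisfies $|\widehat p-p|\le\eta p$, where $\eta=C\sqrt{\iota/(n\mathfrak p)}$. The hypothesis on $n$ makes $\eta$ smaller than any required constant.

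If $q$ is in the true ball, joint convexity puts $(1-\eta)q+\widehat p-(1-\eta)p$ in the empirical ball. If $\widehat q$ is in the empirical ball, it puts $p+(\widehat q-\widehat p)/(1+\eta)$ in the true ball. Every member of either ball thus has a *partner* in the other with

$$\widehat q-q=(\widehat p-p)\pm\eta(q-p),\qquad |\widehat q-q|\le C\eta q.\tag{C.2}$$

The inequality uses Lemma A.1(a).

**Step 3: the case $H\ge|\mathbf S|^2/\mathfrak p$.** The number $(1-\gamma)V_Q^\pi(s)$ is the stationary mean of $r_\pi$ under the anchored kernel $\gamma Q_\pi+(1-\gamma)\mathbf 1e_s^\top$. By the Markov chain tree theorem, the stationary probabilities are proportional to sums of products of $|\mathbf S|-1$ entries of this kernel.

Replacing every row by a partner therefore changes them by factors between $e^{-C\eta|\mathbf S|}$ and $e^{C\eta|\mathbf S|}$. Here $\eta|\mathbf S|$ is at most a small multiple of $\varepsilon$. Hence $(1-\gamma)\|V^\pi_{\mathcal P}-V^\pi_{\widehat{\mathcal P}}\|_\infty\le\varepsilon/4$ for every $\pi$, which gives (C.1).

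**Step 4: concentration when $H<|\mathbf S|^2/\mathfrak p$.** We use the leave-one-out device of [14]. Fix $(s,a)$. For $u\in[0,(1-\gamma)^{-1}]$, let $U^u$ solve the empirical Bellman equation with $\widehat\Gamma_{s,a}(\cdot)$ replaced by the constant $u$. This function is independent of the samples at $(s,a)$ and is $(1-\gamma)^{-1}$-Lipschitz in $u$. It equals $\widehat V$ when $u=\widehat\Gamma_{s,a}(\widehat V)$.

Take a grid of values $u$ with mesh $(1-\gamma)\varepsilon/24$. The logarithm of its size is at most $C\iota$. On the support of $p$ we have $|U-p[U]|\le\mathrm{sd}_p(U)/\sqrt{\mathfrak p}$, and $n\ge\iota/\mathfrak p$. Bernstein's inequality therefore gives, with probability at least $1-\beta/2$,

$$|(\widehat p-p)[U]|\le C\sqrt{\iota/n}\;\mathrm{sd}_p(U)$$

for all pairs $(s,a)$, for $U=V^*$ and for all their grid functions. By Lemma A.1(b) and $\delta\le C\mathfrak p$, the term $\eta|(q-p)[U]|$ obeys the same bound.

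Partners satisfy $q,\widehat q\ge\kappa p/2$. Thus (C.2) yields, with $\zeta=C\sqrt{\iota/n}\le1$,

$$|(\widehat q-q)[U]|\le\zeta\min\{\mathrm{sd}_q(U),\mathrm{sd}_{\widehat q}(U)\}.$$

Rounding to the grid gives the same inequality for $U=\widehat V$, with an additional $\varepsilon/8$ on the right.

**Step 5: conclusion.** The hypothesis on $n$ gives $4\zeta\sqrt{5H}\le\varepsilon/8$. We apply Lemma C.1 three times.

1. Take $U=V^*$, a true optimal discounted policy, and its empirical worst-case kernel. This gives $(1-\gamma)(V^*-\widehat V)\le\varepsilon/8$.
2. Take $U=V^*$, the policy $\widehat\pi$, and the empirical partners of the rows attaining $\Gamma_{s,\widehat\pi(s)}(V^*)$. The second form of the lemma gives $(1-\gamma)(\widehat V-V^*)\le\varepsilon/8$. These two bounds imply $\mathrm{Span}(\widehat V)\le5H$.
3. Take $U=\widehat V$, the policy $\widehat\pi$, its true worst-case kernel, and $\xi=\varepsilon/8$. This gives the second part of (C.1). ∎

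## D Sample Complexity Analysis: Lower Bound

### D.1 The Timer

**Proof of Lemma 5.1.** Let $x_0\ge8000$ be a large constant. If $x\le x_0$, take $\alpha=1/20$ and a deterministic counter that reaches the alarm from $0$ in $\lfloor3t/4\rfloor$ ticks.

Otherwise put $\alpha=x^{-1/3}$. Let $X$ equal $\log(\mathfrak p/\mathfrak q)$ with probability $\mathfrak p$, and $\log((1-\mathfrak p)/(1-\mathfrak q))$ otherwise, with both values rounded down to multiples of $1/t$. By Lemma A.1,

$$\mathbb EX\ge\Lambda-1/t>0,\qquad\mathrm{Var}\,X\le C\Lambda.$$

By Chebyshev's inequality, a sum of $\lfloor(1-5\alpha)t\rfloor$ independent copies of $X$ is at least $B:=x-C_1x^{2/3}$ with probability at least $1-\alpha$. Choose $x_0$ so that $B\ge x/2$.

The timer moves from $z$ to $\max\{z+X,0\}$, and it reaches the alarm when this value is at least $B$. It has at most $Bt+1$ states. Until the alarm it dominates the partial sums of $X$, which proves (a).

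Let $T(z)$ be the expected number of ticks to the alarm when the positive increment has probability $\mathfrak q$. The update is monotone in $z$, so $T$ is nonincreasing. Thus $\mathfrak q$, the smallest feasible probability, maximizes $q[T]$.

Under this law, $\mathbb E_{\mathfrak q}e^X\le1$ and $-\mathbb E_{\mathfrak q}X\le D_1(\mathfrak q\|\mathfrak p)+1/t\le C\Lambda$. For $\phi(z)=e^z-1-z\ge0$, it follows that

$$\mathbb E_{\mathfrak q}\,\phi(\max\{z+X,0\})\le\mathbb E_{\mathfrak q}\,\phi(z+X)\le\phi(z)+C\Lambda .$$

Optional stopping gives $T_0\ge\phi(B)/(C\Lambda)\ge cte^B/x$, which proves (b). ∎

### D.2 Nominal Mixing

**Lemma D.1.** Under (5.3), every instance of Definition 5.2 belongs to $\mathcal M$.

*Proof.* All positive transition probabilities are at least $\mathfrak p$.

On a ladder, $K_\uparrow K_\downarrow$ moves to each neighboring level with probability $\rho(1-\rho)$, except that it leaves level $M$ with probability $\rho$. Each of $\Delta_0$, $\Delta_{M-1}$ and $|\Delta_i-\Delta_{i-1}|$ is at most $1/(4\rho)$. Hence $|K_\uparrow K_\downarrow w-w|\le1/4$. Also $0\le w_\varphi\le LM^2/(4\rho)\le T_0/4$. The rewards (5.2) therefore lie in $[0,1]$.

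Fix a policy and an initial state. Toss a hub coin at every time step, and use it only when the chain is in the hub. Condition on all these coins. Within $d$ steps, the chain visits $o_0$ or a main state. From a main state, $j$ ticks take at most $(1+\alpha)j+2$ steps. By Lemma 5.1(a), the chain visits $o_0$ by time $d+(1-4\alpha)t+2$ with conditional probability at least $1-\alpha$.

Put $m=\lfloor(1-2\alpha)t\rfloor$. Since $\alpha\ge ct^{-1/3}$ and $t\ge C$, we have $2\alpha t\ge2d+3$. The visit above therefore occurs by time $m-d$.

Let $E$ be the event that the first $m$ coins contain no run of $d$ heads. Then $\mathbb P(E)\ge1-m2^{-d}\ge1-\alpha$. On $E$, a chain that visits $o_0$ by time $m-d$ is at $o_I$ at time $m$, where $I$ is the length of the final run of heads. Consequently

$$P_\pi^m(s,o_i)\ge(1-\alpha)\,\mathbb P(E,\ I=i)\qquad\text{for all }s,i.$$

This minorization has mass at least $1-2\alpha$, so $t_{\mathrm{minorize}}\le m/(1-2\alpha)\le t$. ∎

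### D.3 The Cost of Wrong Actions

**Lemma D.2.** Under (5.3), there is a probability distribution $\lambda$ on decision states, independent of the hidden actions, with $\max_s\lambda(s)\le2/(WM)$ and the following property. If $\lambda\{s:\pi(s)\ne A_s\}\ge1/8$, then $g_{\mathcal P}^*-g_{\mathcal P}^\pi\ge c_1M\eta$ for a constant $c_1>0$.

*Proof.* **Step 1: a solution of the robust Bellman equation.** Set $h(y,z,\varphi)=-w_\varphi(y)T(z)/T_0$ on main states, and $h=0$ elsewhere. Define $Q\in\mathcal P$ by the following rows:

- in tick phases, the maximizing rows of Lemma 5.1(b);
- on ladders, rising probability $\Psi^-(u_\pm)$ and falling probability $\rho$;
- everywhere else, the nominal rows.

Each row $q_{s,a}$ of $Q$ attains $\Gamma_{s,a}(h)$. In tick phases this holds because $w_{\varphi+1}\ge0$. In the up and down phases on a ladder, it holds because $K_\downarrow w$ and $w$ decrease with the level. At all other states, $h$ is constant on the successors. Substituting the rewards gives

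$$r(s)+\Gamma_{s,a}(h)=r(s)+q_{s,a}[h]=h(s)+\tfrac12-G(s,a).\tag{D.1}$$

Here $G=0$ except for a wrong action at a decision state $(i,z,L)$, where

$$G=L\eta\rho\,\big(K_\downarrow w(i)-K_\downarrow w(i+1)\big)\frac{T(z)}{T_0}\ge L\eta\rho(1-\rho)\Delta_i\frac{T(z)}{T_0}.$$

Call a level *central* if $M/4\le i\le3M/4$. At such a level $\Delta_i\ge M/(64\rho)$, so a wrong action has

$$G\ge\frac{LM\eta}{128}\cdot\frac{T(z)}{T_0}.\tag{D.2}$$

By telescoping (D.1), the policy of good actions earns at least $1/2$ against every adversary. For any $\pi$, we have $g^\pi_{\mathcal P}\le g_Q^\pi$, and $1/2-g_Q^\pi$ is the long-run average of $G$ under $Q_\pi$. We bound this average over one cycle, consisting of a stay in the hub followed by an excursion that ends at the alarm. The expected length of a cycle is at most $2^{d+1}+2T_0\le CT_0$.

**Step 2: the level is nearly uniform.** The stationary law $\varpi$ of $K_\uparrow K_\downarrow$ on a ladder has equal weights on $0,\dots,M-1$ and a smaller weight at $M$. It gives the central levels mass at least $1/2$.

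Drive copies of this chain from all levels with common coins. Their order is preserved, so they have all met once the copy from $0$ reaches $M$. The expected time for this is $M(M+1)/(2\rho(1-\rho))\le2M^2/\rho$. After $J$ rounds, the chain is therefore within $1/200$ of $\varpi$ in total variation.

Under $Q_\pi$, the timer is unaffected by the position, and the ladder entered is uniform and independent of the timer. Condition on both. Each up phase then uses probability $\rho$ or $(1-\eta)\rho$. Over $J$ rounds, the KL divergence of the level process from the chain $K_\uparrow K_\downarrow$ is at most

$$J\,D_1((1-\eta)\rho\|\rho)\le2J\rho\eta^2\le802M^2\eta^2.$$

By Pinsker's inequality and (5.3), this adds at most $1/200$ in total variation. Hence, in each round $j>\log_2W+J$ whose up phase precedes the alarm, the conditional law of the level is within $1/100$ of $\varpi$.

**Step 3: summing over rounds.** Let $Z_j$ be the timer state after $jL$ ticks, with the alarm absorbing. Define

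$$\omega(z)=\sum_{j>\log_2W+J}\mathbb P(Z_j=z)\,\frac{T(z)}{T_0},\qquad|\omega|=\sum_z\omega(z)<\infty .$$

We have $\mathbb E\,T(Z_j)\ge T_0-jL$, so each round $j\le T_0/(2L)$ in the sum contributes at least $1/2$. By (5.3), $|\omega|\ge T_0/(8L)$.

Let $\lambda$ choose a uniform ladder, a uniform central level and $z\sim\omega/|\omega|$, independently. Then $\lambda(s)\le2/(WM)$. If $\pi$ is wrong on a set of $\lambda$-mass at least $1/8$, then Step 2 and (D.2) show that the expected sum of $G$ over a cycle is at least

$$\frac{LM\eta}{128}\,|\omega|\Big(\frac1{16}-\frac1{100}\Big)\ge cM\eta T_0 .$$

Dividing by the expected cycle length proves the lemma. ∎

### D.4 Proof of Theorem 4.4

**Step 1: parameters.** The construction uses at most $C_2\ell WM$ states. By Lemma 5.1, $T_0/L\ge\max\{ct,16R\}$ once the constant in the definition of $R$ is large enough.

Let $M$ be the largest multiple of $4$ with $C_2\ell M\le|\mathbf S|$ and $J+1\le T_0/(8L)$. The hypotheses give $M\ge4$ and

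$$\frac{M^2}{\mathfrak p}\ge c\min\Big\{R,\frac{|\mathbf S|^2}{\mathfrak p\,\ell^2}\Big\}.\tag{D.3}$$

For the bound on $n^*$, take $W=1$. For the bound on $N^*$, take the largest power of two with $C_2\ell WM\le|\mathbf S|$. In that case $WM\ge c|\mathbf S|/\ell$ and $\log_2W\le2R\le T_0/(8L)$. Put $\eta=2\varepsilon/(c_1M)$. Then (5.3) holds for $\varepsilon\le c$.

**Step 2: information at one state.** We follow the standard bandit argument [15]. Draw the hidden actions independently and uniformly. Let $N_s$ count the queries at a decision state $s$, and put $N_0=|\mathbf A|/(256b\eta^2)$.

Fix $s$ and condition on all other hidden actions. Abort the learner if it attempts more than $N_0$ queries at $s$. Let $\mathbb P_a$ be the law of the run when $A_s=a$, and let $\mathbb P_0$ be its law when $s$ has no good action. By the chain rule and (5.1), $D_1(\mathbb P_0\|\mathbb P_a)\le8b\eta^2\,\mathbb E_0N_{s,a}$, where $N_{s,a}$ counts the queries at $(s,a)$. Pinsker's and Jensen's inequalities give

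$$\mathbb P\big(\widehat\pi(s)=A_s,\ N_s\le N_0\big)\le\frac1{|\mathbf A|}+\sqrt{\frac{4b\eta^2N_0}{|\mathbf A|}}\le\frac58 .$$

**Step 3: combining the states.** The random variable $Y=\lambda\{s:\widehat\pi(s)=A_s,\ N_s\le N_0\}$ has mean at most $5/8$. By Markov's inequality, $Y<3/4$ with probability at least $1/6$.

If the learner uses $n\le N_0/|\mathbf A|$ samples per pair, no state has $N_s>N_0$. If it makes at most $N_0WM/16$ adaptive queries, the states with $N_s>N_0$ have $\lambda$-mass at most $1/8$. In either case, with probability at least $1/6$, the policy $\widehat\pi$ is wrong on a set of $\lambda$-mass at least $1/8$. By Lemma D.2, it then loses at least $2\varepsilon$.

Some fixed choice of hidden actions therefore makes the learner fail with probability at least $1/6>0.1$. That instance belongs to $\mathcal M$ by Lemma D.1. Since $N_0/|\mathbf A|\ge cM^2/(\mathfrak p\varepsilon^2)$, both bounds follow from (D.3). ∎

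**Remark D.3.** Suppose $|\mathbf S|$ is large enough that it does not limit $M$. Then $\mathrm{Span}(h)\ge Lw(0)\ge LM^2/(128\rho)\ge cR$. For the policy $\pi$ of good actions, iterating (D.1) gives $\mathrm{Span}(h)\le\sum_j\bar d_{Q_\pi}(j)$. The coefficient of $x$ in Proposition 4.3 is therefore optimal.
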